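\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\begin{center}
{\Large\bf Randomization is necessary and sufficient for quasi-Newton}\\[2pt]
{\Large\bf acceleration over sparse symmetric sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

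\begin{abstract}
Projected gradient finds an $\epsilon$-stationary point of a smooth nonconvex function over the $s$-sparse points of a permutation-symmetric convex set with $O(\epsilon^{-2})$ gradient evaluations. Safeguarded quasi-Newton methods inherit this bound. We determine whether quasi-Newton trials can improve its exponent. On the nonnegative orthant, every deterministic first-order method needs $\epsilon^{-2+\gamma}$ evaluations, for every $\gamma>0$, even for quadratic objectives with $s=O(\log^4(1/\epsilon))$ and dimension $n$ polynomial in $1/\epsilon$. The same holds for randomized methods that evaluate only at sparse points. In contrast, a safeguarded method whose curvature updates use dense Gaussian directions needs $\widetilde O(s^{1/3}\epsilon^{-5/3})$ evaluations when the Hessian is Lipschitz, and $\widetilde O(s^{1/3}\epsilon^{-4/3})$ for quadratics. These bounds hold with high probability on every sparse symmetric set and depend on $n$ only through $\log n$. The method always returns a verified stationarity witness and never exceeds the order of the projected-gradient evaluation bound.
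\end{abstract}
\noindent\textbf{Keywords:} Sparse optimization; quasi-Newton methods; oracle complexity; randomized algorithms; basic feasibility.

\section{Introduction}\label{sec:intro}
Our subject is the number of gradient evaluations needed to find an approximately stationary point of
\begin{equation}\label{ccop}\tag{\texttt{CCOP}}
\min_{x\in\Omega}f(x),\qquad \Omega:=C\cap C_s\neq\varnothing,\qquad C_s:=\{x\in\R^n:\|x\|_0\le s\}.
\end{equation}
The set $C$ is closed, convex and permutation-invariant, $1\le s<n$, and $f$ is smooth but need not be convex. We write $g:=\nabla f$. The model covers best-subset regression, its nonnegative version, and portfolios with few assets. In these applications $s$ is small and $n$ is large.

\medskip\noindent\textbf{Related work.}
Basic feasibility and projection stationarity for \eqref{ccop} are due to Beck and Eldar~\cite{BE} and Beck and Hallak~\cite{BH}. Nonmonotone and momentum variants of projected gradient are analyzed in~\cite{Lu,LS}. Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev~\cite{MKBK} safeguard quasi-Newton trials by a projected-gradient reference step and obtain a stationarity witness of norm at most $\epsilon$ within $O(\epsilon^{-2})$ reference steps. They point out that their guarantees show no advantage of the trials over the reference alone.

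Without constraints, additional smoothness does help first-order methods. A Lipschitz Hessian permits $\widetilde O(\epsilon^{-7/4})$ gradient evaluations~\cite{CDHS17}; see~\cite{CDHS21} for lower bounds. Finite-difference and quasi-Newton methods obtain smaller exponents at the price of dimension-dependent factors~\cite{DG,JMP,MP}. With full Hessians, $O(\epsilon^{-3/2})$ evaluations suffice for a first-order criticality test on quite general feasible sets~\cite{CGT}. The closest negative result we know is the recent preprint~\cite{Barrier}. It establishes an $\epsilon^{-2}$ barrier for constrained problems despite higher-order smoothness, in a dimension that may grow with $1/\epsilon$. We know of no such result for a small sparsity level.

Randomization is known to help in discrete local search~\cite{Aldous,LTT}, in one-dimensional problems without function values~\cite{CBS}, and in sparse recovery with Euclidean error guarantees~\cite{CDD}. The last of these is closest to the mechanism used here.

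\medskip\noindent\textbf{Obstacle and construction.}
Gradient evaluations at feasible points describe the Hessian only on supports already visited. Projected gradient may keep moving to new supports, and learning the entire Hessian costs $n$ evaluations. We use dense random directions to estimate all small principal submatrices of the Hessian simultaneously. Many projected steps can then be simulated on the model between two evaluations.

For a lower bound the obstacle is different. The usual hard instances~\cite{NY,CDHS21} are chains that add one nonzero coordinate per query, and they exhaust the sparsity budget after $s$ queries. A longer chain must erase its own history. In a quadratic, however, a variable that erases many others is adjacent to all of them in the Hessian and creates a shortcut. We construct a recursive chain in which every such shortcut is hidden among many indistinguishable variables. A binary register prevents these variables from filling the support.

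\medskip\noindent\textbf{Contributions.}
Let $L$ and $M$ be Lipschitz constants of the gradient and the Hessian, let $\Delta$ bound the initial objective gap, and put
\[
\T:=L\Delta/\epsilon^2 .
\]
Projected gradient needs $O(\T)$ evaluations. Theorem~\ref{thm:upper} shows that a randomized safeguarded quasi-Newton method produces the witness of~\cite{MKBK} after
\[
O\Bigl(\chi^{1/3}\bigl(\T^{2/3}+\Delta(LM)^{1/3}\epsilon^{-5/3}\bigr)\Bigr),\qquad \chi=O\bigl(s\log n+\log(\T/\delta)\bigr),
\]
evaluations, with probability at least $1-\delta$. Theorem~\ref{thm:lower} shows that both randomness and dense queries are indispensable. For every $\gamma>0$, a method lacking either one needs $\T^{1-\gamma}$ evaluations on quadratics over the orthant, already for $s=O(\log^4\T)$ and $n=\lceil\T^6\rceil$. This holds even for the weaker goal of approximate basic feasibility. Thus no deterministic use of secant information, momentum or line searches improves the exponent in~\cite{MKBK}, and deterministic and randomized complexity differ by a polynomial factor (Corollary~\ref{cor:sep}). We do not determine the optimal randomized exponent.

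We work in exact arithmetic. Section~\ref{sec:prelim} fixes the oracle model, Sections~\ref{sec:method} and~\ref{sec:conv} present and analyze the method, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries and stationarity}\label{sec:prelim}

\subsection{Notation and oracle model}
Norms are Euclidean for vectors and spectral for matrices. We write $\sym A:=(A+A^T)/2$, $t_+:=\max\{t,0\}$, and $P_\Omega$ for the possibly multivalued projection onto $\Omega$. One element of $P_\Omega(x)$ can be found by at most $s+1$ convex projections~\cite{BH}. For a symmetric matrix $A$, let $\|A\|_{[k]}$ be the largest norm of a principal submatrix of order at most $k$.

\begin{assumption}[Problem class]\label{ass}
The function $f$ belongs to $C^2(\R^n)$, and for all $x,y\in\R^n$,
\[
\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|.
\]
A point $w^0\in\Omega$ with $f(w^0)-\inf_\Omega f\le\Delta$ is given, and $\T\ge1$.
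\end{assumption}

Quadratics correspond to $M=0$. A \emph{query} at $x\in\R^n$ returns $f(x)$ and $g(x)$; the point $x$ need not be feasible. A method knows $\Omega,w^0,L,M,\Delta,\epsilon$ and learns about $f$ only through queries. The lower bounds place no restriction on its other computations.

\subsection{Stationarity and the reference witness}
\begin{definition}[Approximate basic feasibility]
A point $x\in\Omega$ is \emph{$\epsilon$-BF} if $g(x)^T(v-x)\ge-\epsilon\|v-x\|$ for every $v\in C$ such that the union of the supports of $x$ and $v$ has at most $s$ elements.
\end{definition}

Put $\alpha:=1/(4L)$. Following~\cite{MKBK}, a \emph{reference} at $w\in\Omega$ is a pair
\[
p\in P_\Omega(w-\alpha g(w)),\qquad E:=(w-p)/\alpha+g(p)-g(w).
\]
We call $E$ its witness. The next facts are known; see \cite[Section~4.1]{MKBK}.

\begin{lemma}[Reference step]\label{lem:ref}
A reference at $w$ satisfies
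\[
g(w)^T(p-w)\le-2L\|p-w\|^2,\quad f(p)\le f(w)-\tfrac32L\|p-w\|^2,\quad\|E\|\le5L\|p-w\|.
\]
Moreover, $p\in P_\Omega(p-\alpha g(p)+\alpha E)$, and $p$ is $\|E\|$-BF.
\end{lemma}
\begin{proof}
Comparing $p$ with the feasible point $w$ in the projection problem gives the first inequality. Lipschitz continuity of $g$ gives the other two. Next, $p-\alpha g(p)+\alpha E=w-\alpha g(w)$. For $v$ as in the definition, the segment $[p,v]$ lies in $\Omega$. Minimality of the distance along this segment gives $(E-g(p))^T(v-p)\le0$.
\end{proof}

The upper bound produces a witness with $\|E\|\le\epsilon$. The lower bound requires only an $\epsilon$-BF output.

\section{A safeguarded randomized quasi-Newton method}\label{sec:method}
Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:par}
\begin{gathered}
\chi:=4s\log(9n)+\log\frac{36\T}{\delta},\qquad
\Theta:=\min\Bigl\{\T,\frac{L^2}{M\epsilon}\Bigr\},\\
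J:=\bigl\lceil4\chi^{1/3}\Theta^{2/3}\bigr\rceil,\qquad
r:=\frac{\epsilon}{800L}\sqrt{J/\chi},
\end{gathered}
\end{equation}
with $\Theta=\T$ if $M=0$. If $\Theta<\chi$, the method takes only reference steps until $\|E\|\le\epsilon$. Otherwise $J\le5\chi^{1/3}\Theta^{2/3}$, and hence
\begin{equation}\label{eq:par2}
4\chi\le J\le5\T,\qquad Mr\le L/J .
\end{equation}
The rest of this section describes the case $\Theta\ge\chi$.

\subsection{Randomized curvature updates}
For a standard Gaussian vector $\xi\in\R^n$, one query gives the difference quotient
\[
Y(w,\xi):=\frac{g(w+t\xi)-g(w)}t,\qquad\text{where }t>0\text{ satisfies }Mt\|\xi\|^3\le\frac L{2J^2}.
\]
The queried point is dense, but it can be arbitrarily close to $w$. We maintain a symmetric matrix $H$ and a counter $c$. Every direction $\xi_i$ below is drawn afresh. A \emph{restart at $w$} sets
\[
H:=\frac1J\sum_{i=1}^J\sym\bigl(Y(w,\xi_i)\xi_i^T\bigr),\qquad c:=0.
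\]
To \emph{update from $w$ to $w^+$}, let $j:=\max\{1,\lceil\|w^+-w\|/r\rceil\}$. If $c+j>J$, restart at $w^+$. Otherwise set
\[
H:=H+\frac1j\sum_{i=1}^j\sym\bigl((Y(w^+,\xi_i)-Y(w,\xi_i))\xi_i^T\bigr),\qquad c:=c+j.
\]
The matrix is stored as at most $2J$ pairs of vectors. Hessian estimation along random directions appears in~\cite{LL}. Updating an estimate by sampled differences is the device of recursive variance reduction~\cite{SPIDER,ZG}.

\subsection{Frozen model and trial steps}
Given $w\in\Omega$ and $H$, start from $y_0:=w$ and iterate
\begin{equation}\label{eq:inner}
\widetilde g_l:=g(w)+H(y_l-w),\qquad y_{l+1}\in P_\Omega\bigl(y_l-\widetilde g_l/(2L)\bigr).
\end{equation}
After each step, make a \emph{short-step exit} if $\|y_{l+1}-y_l\|\le\epsilon/(20L)$. Otherwise make a \emph{length exit} if $\sum_{i\le l}\|y_{i+1}-y_i\|>r$. At either exit the trial point is $q:=y_{l+1}$. This loop uses no queries and at most $20Lr/\epsilon+1$ projections. Its stepsize is twice that of the reference. The margin compensates for the discontinuity of $P_\Omega$.

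\subsection{Feasible reference and recovery}
\begin{alg}[Safeguarded randomized quasi-Newton method]\label{alg}\leavevmode
\begin{enumerate}
\item[\textbf{S0}] Restart at $w^0$ and put $k:=0$.
\item[\textbf{S1}] Compute a reference $(p^k,E_k)$ at $w^k$. Return it if $\|E_k\|\le\epsilon$.
\item[\textbf{S2}] Compute a trial $q^k$ from $w^k$ by \eqref{eq:inner}.
\item[\textbf{S3}] Compute a reference at $q^k$. Return it if its witness has norm at most $\epsilon$.
\item[\textbf{S4}] Set $w^{k+1}:=q^k$ if $f(q^k)\le f(p^k)$ and $f(q^k)\le f(w^k)-\frac\epsilon{80}\|q^k-w^k\|$. Otherwise set $w^{k+1}:=p^k$.
\item[\textbf{S5}] Update from $w^k$ to $w^{k+1}$, increase $k$, and go to \textbf{S1}.
\end{enumerate}
\end{alg}

Step \textbf{S4} follows the safeguard of~\cite{MKBK}. We replace its quadratic displacement test by a linear one, so that long trials can pass.

\section{Convergence analysis}\label{sec:conv}
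In the two lemmas below, Assumption~\ref{ass} holds and $\Theta\ge\chi$.

\begin{lemma}[Curvature accuracy on all supports]\label{lem:sketch}
With probability at least $1-\delta$, every execution of \textbf{S2} uses a matrix satisfying
\begin{equation}\label{eq:acc}
\|H-\nabla^2f(w^k)\|_{[4s]}\le9L\sqrt{\chi/J}.
\end{equation}
\end{lemma}
\begin{proof}
If \textbf{S1} does not stop, Lemma~\ref{lem:ref} gives $\|p^k-w^k\|>\epsilon/(5L)$. By \textbf{S4}, every completed iteration therefore satisfies
\begin{equation}\label{eq:always}
f(w^k)-f(w^{k+1})\ge\max\Bigl\{\frac{3\epsilon^2}{50L},\ \frac\epsilon{80}\|w^{k+1}-w^k\|\Bigr\}.
\end{equation}
In particular, there are at most $18\T$ restarts.

Consider the period that begins with one restart, conditionally on the past. Since $\|Y(w,\xi)-\nabla^2f(w)\xi\|\le Mt\|\xi\|^2/2$, replacing all difference quotients by Hessian--vector products changes $H$ by at most $L/J$. After this replacement, $H-\nabla^2f(w^k)$ is a partial sum of at most $2J$ terms
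\[
\sym(A_i\xi_i\xi_i^T)-A_i .
\]
Each $A_i$ has the form $\nabla^2f(w)/J$ or $(\nabla^2f(w^+)-\nabla^2f(w))/j$. It is determined before $\xi_i$ is drawn, and $\|A_i\|\le L/J$ by \eqref{eq:par2}.

Fix a unit vector $u$ and put $X_i:=(u^TA_i\xi_i)(u^T\xi_i)-u^TA_iu$. This is a centered Gaussian quadratic form with eigenvalues $\frac12(u^TA_iu\pm\|A_iu\|)$, whose squares sum to at most $L^2/J^2$. A standard normal variable $Z$ satisfies $\log\mathbb Ee^{\theta(Z^2-1)}\le2\theta^2$ for $|\theta|\le1/4$. Hence
\[
\mathbb E[e^{\theta X_i}\mid\text{past}]\le\exp(2\theta^2L^2/J^2)\qquad\text{for }|\theta|\le J/(4L).
\]
We may take $\theta=\pm\sqrt{J\chi}/(2L)$, because $J\ge4\chi$. By the maximal inequality for nonnegative supermartingales, all partial sums of the $X_i$ have absolute value at most $4L\sqrt{\chi/J}$, except with probability $2e^{-\chi}$.

The unit sphere of $\R^k$ has a $\frac14$-net with at most $9^k$ points, and a symmetric matrix $A$ satisfies $\|A\|\le2\max|u^TAu|$ over such a net~\cite[Chapter~4]{Vershynin}. At most $(9n)^{4s}$ vectors thus suffice for all principal submatrices. A union bound over these vectors and over the restarts has total probability at most $36\T(9n)^{4s}e^{-\chi}=\delta$. Outside this event, the error is at most $8L\sqrt{\chi/J}+L/J$.
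\end{proof}

\begin{lemma}[A trial certifies or makes long progress]\label{lem:trial}
Suppose that \eqref{eq:acc} holds at $w=w^k$. After a short-step exit, \textbf{S3} stops. After a length exit,
$f(q)\le f(w)-\frac\epsilon{80}\max\{r,\|q-w\|\}$.
\end{lemma}
\begin{proof}
Every step of \eqref{eq:inner} starts at a point with $\|y_l-w\|\le r$ and $\|y_l-w\|_0\le2s$. For every $2s$-sparse vector $u$, Taylor's theorem and \eqref{eq:par2} give
\begin{equation}\label{eq:graderr}
|(\widetilde g_l-g(y_l))^Tu|\le\bigl(9Lr\sqrt{\chi/J}+\tfrac12Mr^2\bigr)\|u\|\le\tfrac\epsilon{80}\|u\|.
\end{equation}
Put $d_l:=y_{l+1}-y_l$. The projection gives $\widetilde g_l^Td_l\le-L\|d_l\|^2$. If $\|d_l\|>\epsilon/(20L)$, then
\[
f(y_{l+1})-f(y_l)\le-\tfrac L2\|d_l\|^2+\tfrac\epsilon{80}\|d_l\|\le-\tfrac\epsilon{80}\|d_l\|.
\]
Summation proves the assertion about a length exit.

At a short-step exit, the projection property of $q=y_{l+1}$ reads
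\[
(\widetilde g_l+2Ld_l)^T(v-q)+L\|v-q\|^2\ge0\qquad(v\in\Omega).
\]
Using \eqref{eq:graderr}, $\|g(y_l)-g(q)\|\le L\|d_l\|$ and $\|d_l\|\le\epsilon/(20L)$, we obtain
\[
g(q)^T(v-q)\ge-L\|v-q\|^2-\tfrac{13}{80}\epsilon\|v-q\|\qquad(v\in\Omega).
\]
Let $v=p$, where $(p,E)$ is the reference at $q$. Lemma~\ref{lem:ref} gives $L\|p-q\|\le13\epsilon/80$, and then $\|E\|<\epsilon$.
\end{proof}

\begin{theorem}[Accelerated query bound]\label{thm:upper}
Under Assumption~\ref{ass}, the method always returns a reference with $\|E\|\le\epsilon$ after $O(\T)$ queries. With probability at least $1-\delta$, it uses only
\begin{equation}\label{eq:upper}
O\Bigl(\chi^{1/3}\Bigl[\frac{(L\Delta)^{2/3}}{\epsilon^{4/3}}+\frac{\Delta(LM)^{1/3}}{\epsilon^{5/3}}\Bigr]\Bigr)
\end{equation}
queries and $O(\T)$ projections onto $\Omega$. The implied constants are absolute.
\end{theorem}
\begin{proof}
The expression in \eqref{eq:upper} is at least $\T(\chi/\Theta)^{1/3}$. If $\Theta<\chi$, the assertions follow from Lemma~\ref{lem:ref}. Let $\Theta\ge\chi$, let $K$ be the number of completed iterations, and let $j_k$ be the integer $j$ of the $k$th update.

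Steps \textbf{S1}--\textbf{S4} use a bounded number of queries. An update without restart costs $2j_k$ queries. A restart other than the first costs $J$, which is less than the sum of the $j_k$ since the preceding restart. By \eqref{eq:always}, $\sum_kj_k\le K+80\Delta/(\epsilon r)$. The total is therefore
\[
O\bigl(J+K+\Delta/(\epsilon r)\bigr).
\]
By \eqref{eq:par} and $\Theta\le\T$, both $J$ and $\Delta/(\epsilon r)=800\T\sqrt{\chi/J}$ are $O(\T(\chi/\Theta)^{1/3})$, hence also $O(\T)$. Inequality \eqref{eq:always} gives $K\le17\T$ on every run.

On the event of Lemma~\ref{lem:sketch}, every completed iteration has a length exit, and $q^k$ passes the second test of \textbf{S4}. Whichever point is selected,
$f(w^{k+1})\le f(q^k)\le f(w^k)-\epsilon r/80$. Thus $K\le80\Delta/(\epsilon r)$, which proves \eqref{eq:upper}. The number of projections is at most $(K+1)(20Lr/\epsilon+3)=O(\T)$.
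\end{proof}

\section{Lower bounds for deterministic and sparse-query methods}\label{sec:lower}
In this section $C=\R^n_+$ and $w^0=0$; the notation of Sections~\ref{sec:method} and~\ref{sec:conv} is released. Fix a power of two $b\ge2$ and an integer $D$ that is sufficiently large in terms of $b$. We write $A\lesssim A'$ if $A$ is at most $A'$ times a polynomial in $D$ that depends only on $b$. For $0\le\ell\le D$, put
\begin{equation}\label{eq:lbpar}
\begin{gathered}
d_\ell:=\ell\log_2b+32D,\qquad N_\ell:=2^{d_\ell},\qquad d:=d_D,\qquad\tau:=\frac1{100d},\qquad\kappa:=40d,\\
\beta:=16bD,\qquad R:=80b,\qquad\Lambda:=2^{10D},\qquad h_\ell:=2^{43D}R^\ell .
\end{gathered}
\end{equation}
We construct a chain of length at least $b^D$ with $\T\le(2^{54}b)^D$. The factor $2^{54}$ is independent of $b$, so its effect on the exponent vanishes as $b$ grows.

\subsection{A tree of locks}
The nodes of the complete $b$-ary tree of height $D$ are called \emph{blocks}. Leaves have level $0$ and the root has level $D$. Each block has a variable $m_0$, also denoted $v_0$. A leaf has no other variables. A block of level $\ell\ge1$ also has \emph{stages} $t=1,\dots,b$. Each stage consists of
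\begin{itemize}
\item a \emph{hub} $m_t$ and an \emph{exit} $v_t$;
\item \emph{rails} $z_{i,0},z_{i,1}$ for $1\le i\le d_\ell$;
\item \emph{candidates} $k_u$ for $u\in\{0,1\}^{d_\ell}$.
\end{itemize}
We omit the stage index from rails and candidates. In each stage one candidate $k_*:=k_{u^*}$ is the \emph{key}; the others are \emph{decoys}. All variables are nonnegative. Their number $n_0$ is at most $(2^{33}b)^D$.

Each block has an \emph{input} $a$. It equals $1$ at the root, and it equals the parent's $v_{t-1}$ at the $t$th child. The \emph{output} of a block is $v_b$, or $v_0$ for a leaf. Within a block, $y_t$ denotes the output of its $t$th child. For a stage, put
\[
e_i:=m_t-z_{i,0}-z_{i,1},\qquad \omega_u:=\sum_iz_{i,1-u_i},\qquad c_u:=m_t-4\omega_u,
\]
abbreviate $\omega_*:=\omega_{u^*}$ and $c_*:=c_{u^*}$, and define
\[
S_t:=\Lambda\Bigl[8N_\ell\sum_ie_i^2+\tfrac12m_t^2+\sum_uk_u(k_u-c_u)+\tfrac12v_t^2-k_*v_t\Bigr].
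\]
For a block $\B$, put $\sigma:=\sum_{t\ge0}m_t$ and
\[
Q_\B:=\tfrac\beta2(\sigma-a)^2-a\sum_ttm_t+\sum_{t\ge1}\bigl[S_t-\kappa y_t(k_*-v_t)\bigr],\qquad F:=\sum_\B h_{\ell(\B)}Q_\B ,
\]
where $\ell(\B)$ is the level of $\B$. Thus $F$ is a quadratic function of the vector $\xi\in\R^{n_0}$ of all variables.

The intended behavior is as follows. A block distributes mass close to $a$ among its hubs and prefers later stages. A stage can hold substantial mass only if its rails spell the address $u^*$. Mass at stage $t-1$ activates child $t$, whose output reveals the key of stage $t$. The mass then moves on, and that child returns to zero.

For a block, let
\[
\lambda:=\beta(\sigma-a),\qquad\psi:=-\frac1R\Bigl(\lambda+\sum_ttm_t\Bigr).
\]
Let $\psi_t$ be the value of $\psi$ in the child whose input is $v_t$, and let $\psi_t:=0$ if $v_t$ is the output. Put $\phi_0:=\psi_0$ and $\phi_t:=\Lambda(16N_\ell\sum_ie_i+m_t-\sum_uk_u)$ for $t\ge1$. Define
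\begin{equation}\label{eq:der}
\begin{aligned}
\partial m_t&:=\lambda-ta+\phi_t\quad(t\ge0),&
\partial z_{i,\iota}&:=\Lambda\Bigl(-16N_\ell e_i+4\sum_{u:\,u_i\ne\iota}k_u\Bigr),\\
\partial k_u&:=\Lambda(2k_u-c_u)\quad(u\ne u^*),\qquad&
\partial k_*&:=\Lambda(2k_*-c_*-v_t)-\kappa y_t,\\
\partial v_t&:=\Lambda(v_t-k_*)+\kappa y_t+\psi_t\quad(t\ge1).
\end{aligned}
\end{equation}
These are the partial derivatives of $F/h_\ell$, with one term omitted. The derivative with respect to the output of a nonroot block also contains the \emph{reaction} $-R\kappa(k_*-v_t)$ from the parent's stage. We treat it as an error in Section~\ref{sec:embed}.

Call a stage \emph{tight} if $e_i\le m_t/2$ for all $i$, and \emph{loose} otherwise. If $u_i\neq u'_i$, then $\omega_u+\omega_{u'}\ge m_t-e_i$. Consequently,
\begin{equation}\label{eq:tight}
c_u+c_{u'}\le0\qquad\text{for }u\ne u'\text{ in a tight stage}.
\end{equation}

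\begin{lemma}[Coercivity of a stage]\label{lem:stage}
For $\xi\ge0$, every stage satisfies $S_t\ge\Lambda Z_t^2/6$, where
\[
Z_t:=\Bigl(\sum_ie_i^2+(m_t-k_*)^2+(k_*-v_t)^2+\sum_{u\ne u^*}k_u^2\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
We have
\[
S_t/\Lambda=8N_\ell\|e\|^2+\tfrac12(v_t-k_*)^2+\bigl[\tfrac12m_t^2+\tfrac12k_*^2-k_*c_*\bigr]+\sum_{u\ne u^*}(k_u^2-k_uc_u).
\]
Since $c_u\le m_t$, the bracket is at least $\frac12(m_t-k_*)^2$. In a loose stage, the last sum is at least $\frac12\sum_{u\ne u^*}k_u^2-\frac12N_\ell m_t^2$, and $m_t^2\le4\|e\|^2$. This proves the claim there. In a tight stage the claim is immediate unless a decoy has $c_u>0$. By \eqref{eq:tight}, that decoy is unique and $c_*\le0$. Using $k_um_t\le\frac13m_t^2+\frac34k_u^2$, the bracket and that decoy's term sum to at least $\frac16m_t^2+\frac12k_*^2+\frac14k_u^2$. Finally, $m_t^2+k_*^2\ge(m_t-k_*)^2$.
\end{proof}

\subsection{Sparsity and propagation}
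We use two approximate first-order conditions at a point $\xi\ge0$:
\begin{itemize}
\item[(A)] $\partial\nu\le-\tau$ for every positive variable $\nu$;
\item[(B)] $\partial\nu\ge-3\tau$ for every variable $\nu$.
\end{itemize}
Condition (A) concerns only the current support. It already prevents that support from being large.

\begin{lemma}[Small support]\label{lem:sparse}
Under \textup{(A)}, the following statements hold.
\begin{enumerate}
\item[(i)] All $e_i$ are nonnegative, and all inputs and all $v_t$ are at most $2$.
\item[(ii)] If $v_t>0$, then $v_t\le2m_t$ and $\lambda\le ta+1/10$.
\item[(iii)] A stage with a positive decoy is tight, has exactly one positive decoy, and satisfies $c_*<0$. That decoy is at most $m_t/2$.
\item[(iv)] $\|\xi\|_0\le s_0:=(D+1)(4\beta/\tau)(1+b(2d+4))$.
\end{enumerate}
\end{lemma}
\begin{proof}
A positive rail in pair $i$ forces $e_i>0$; otherwise $e_i=m_t$. Thus $e_i\ge0$, and every rail is at most its hub. A positive decoy satisfies
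\begin{equation}\label{eq:decoy}
2k_u\le c_u-\tau/\Lambda .
\end{equation}
We prove by induction on the level that every block satisfies
\begin{equation}\label{eq:ind}
\sum_{t\ge0}v_t\le\Bigl(1+\frac1{4D}\Bigr)a,\qquad\psi\ge-\frac a{20}.
\end{equation}
By induction, $\psi_t\ge-v_t/20$.

Suppose that $t\ge1$ and $v_t>0$. Then $\partial v_t<0$ forces $k_*>0$, so $\partial k_*<0$ as well. The inequalities $\partial k_*+2\partial v_t<0$ and $\partial k_*+\partial v_t<0$ give
\[
\Lambda c_*>(\Lambda-\tfrac1{10})v_t>0,\qquad\Lambda(m_t-k_*)\ge-v_t/20 .
\]
If the stage is tight, it has no positive decoy, by \eqref{eq:tight} and \eqref{eq:decoy}. If instead $v_t=0$, then
$2\sum_uk_u\le\sum_u(c_u)_++\kappa y_t/\Lambda$, and $\sum_u(c_u)_+\le m_t$ in a tight stage. In a loose stage, $\sum_u(c_u)_+\le N_\ell m_t$ and $16N_\ell\sum_ie_i\ge8N_\ell m_t$. Together these estimates yield
\begin{equation}\label{eq:phi}
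\begin{aligned}
&\phi_t\ge-v_t/20\quad\text{and}\quad v_t\le(1+1/\Lambda)m_t&&\text{if }v_t>0,\\
&\phi_t\ge-\kappa y_t/2&&\text{if }v_t=0,\ t\ge1 .
\end{aligned}
\end{equation}
The first line also holds for $t=0$. In a loose stage, $7\Lambda N_\ell m_t$ may be added to both lower bounds for $\phi_t$.

We claim that a block with a positive variable satisfies
\begin{equation}\label{eq:alive}
(\beta-\tfrac1{10})\sigma+\tau\le(\beta+b)a .
\end{equation}
If some $v_t>0$, then $m_t>0$, and the claim follows from $\partial m_t\le-\tau$, \eqref{eq:phi} and $v_t\le2\sigma$. Otherwise all children have zero input, so all $y_t$ vanish by induction. A positive variable then forces its hub to be positive, and $\phi_t\ge0$ gives the claim again.

It follows that every block has $\sigma\le(1+2b/\beta)a=(1+1/(8D))a$, and hence $\lambda\le2ba$. With \eqref{eq:phi} and $R=80b$, this proves \eqref{eq:ind}. The inputs on any one level therefore sum to at most $2$, and so do the $v_t$, because $(1+1/(4D))^{D+1}<2$. This gives (i), and (ii) follows from \eqref{eq:phi}.

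A positive decoy forces $\Lambda m_t\ge\tau$, and then $\phi_t\le ta-\lambda\le(\beta+b)a\le4\beta$. If the stage were loose, we would have $\phi_t\ge7N_\ell\tau-\kappa>4\beta$. So it is tight, and (iii) follows from \eqref{eq:tight} and \eqref{eq:decoy}. By \eqref{eq:alive}, a nonzero block has $a\ge\tau/(2\beta)$. Each level thus has at most $4\beta/\tau$ nonzero blocks. By (iii), each stage has at most $2d+4$ positive variables. This proves (iv).
\end{proof}

\begin{lemma}[The chain must be completed]\label{lem:prop}
Under \textup{(A)} and \textup{(B)}, the output of the root is at least $1/2$.
\end{lemma}
\begin{proof}
First, every block satisfies $\lambda\ge-4\tau$ and $\psi\le\tau$. This follows by induction on the level from $\lambda+\psi_0\ge-3\tau$ and $\psi\le-\lambda/R$.

Call a stage \emph{open} if $\omega_*=0$, and \emph{closed} otherwise. An open stage has no positive decoy, by Lemma~\ref{lem:sparse}(iii). Condition (B) for the rails $z_{i,u_i^*}$ then gives $16\Lambda N_\ell e_i\le3\tau$. Applying (B) to the terms of $\partial m_t+\partial k_*+\partial v_t$ and of $\partial k_*+2\partial v_t$, we obtain
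$\lambda\ge ta-(3d+10)\tau$ and $\Lambda(m_t-v_t)\le2\kappa+11\tau$. Hence
\begin{equation}\label{eq:open}
\lambda\ge ta-\tfrac1{10},\qquad m_t-v_t\le2^{-D}\qquad\text{if $t$ is open}.
\end{equation}
Both inequalities hold for $t=0$, which we also call open.

In a closed stage some rail $z_{i,1-u_i^*}$ is positive. Then $m_t>0$, and (A) gives $16N_\ell e_i\ge4k_*$. The decoys sum to at most $m_t/2$, so $\phi_t\ge\Lambda(3k_*+m_t/2)$. Since $\partial m_t<0$,
\[
\Lambda(3k_*+m_t/2)\le ta-\lambda\le2b+1 .
\]
Moreover, $-c_*\le4dm_t$, so (B) for the key gives $\kappa y_t\le\Lambda(2k_*+4dm_t)+3\tau$. Hence
\begin{equation}\label{eq:closed}
m_t\le2^{-D},\qquad\kappa y_t\le8d(ta-\lambda)+3\tau\qquad\text{if $t$ is closed}.
\end{equation}

We now prove by induction that a block of level $\ell$ with input $a\ge\frac12+\frac{\ell+1}{4D}$ has output at least $a-\frac1{4D}$. Applied to the root, this proves the lemma. We have $\sigma\ge a-4\tau/\beta$, which settles the case of a leaf. For $\ell\ge1$, \eqref{eq:open} and \eqref{eq:closed} give $\sum_tv_t\ge a-1/(8D)$. Let $t$ be the smallest index with $v_t>0$. Lemma~\ref{lem:sparse}(ii) gives $\lambda\le ta+1/10$. Since $a\ge1/2$, \eqref{eq:open} shows that every later stage is closed. Their exits are therefore at most $2^{1-D}$ each, and
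\[
v_t\ge a-\frac1{4D}.
\]
If $t=b$, we are done. Suppose that $t<b$. Since $m_t\ge v_t/2\ge1/4$, the index $t$ is open. Thus $(t+1)a-\lambda\le a+1/10\le2.1$. The induction hypothesis applies to the child with input $v_t$ and gives $y_{t+1}\ge1/2$. Now \eqref{eq:closed} for stage $t+1$ yields $20d\le16.8d+3\tau$, a contradiction.
\end{proof}

\subsection{Embedding and perturbations}\label{sec:embed}
To hide variables from dense queries, we must rotate them slightly. For each stage, choose $\theta\in\R^{N_\ell}$ within distance $2^{-15D}$ of the coordinate vector indexed by $u^*$. The choice of key enters $Q_\B$ only through $-k_*(\Lambda v_t+\kappa y_t)$. Let $F_\theta$ be obtained from $F$ by replacing $k_*$ in these terms with the \emph{key form} $\sum_u\theta_uk_u$.

Let $W$ be the diagonal matrix with entry $h_\ell$ for each variable of level $\ell$. Let $V,V_0\in\R^{n\times n_0}$ have orthonormal columns, those of $V_0$ being coordinate vectors, and suppose that
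\[
\|V-V_0\|\le\varrho:=2^{-6D}/(n_0h_D).
\]
We call every function of the following form \emph{admissible}:
\begin{equation}\label{eq:f}
f(x):=F_\theta(W^{-1}V^Tx)+\tfrac12\bigl(\|x\|^2-\|V^Tx\|^2\bigr)+2\tau\mathbf 1^Tx .
\end{equation}

\begin{proposition}[Properties of the hard quadratics]\label{prop:hard}
Let $f$ be admissible and $s>s_0$.
\begin{enumerate}
\item[(i)] $\|\nabla^2f\|\le1$ and $f(0)-\inf_{x\ge0}f(x)\lesssim8^Dh_D$.
\item[(ii)] Every $(\tau/2)$-BF point $x$ satisfies $\|x\|_0\le s_0$. The entry of $V^Tx$ that belongs to the output of the root is nonzero.
\end{enumerate}
\end{proposition}
\begin{proof}
Only variables of equal or adjacent levels interact. In the Hessian of $F_\theta\circ W^{-1}$, a row of level $\ell$ has absolute sum $\lesssim\Lambda N_\ell/h_\ell\le2^{-D}$. This Hessian therefore has norm at most $1$. Since $V$ has orthonormal columns, $\|\nabla^2f\|\le1$.

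Now consider any $x\ge0$ such that
\begin{equation}\label{eq:supp}
g_j(x)\le\tau/2\qquad\text{whenever }x_j>0 .
\end{equation}
Put $\xi:=W^{-1}V_0^Tx$, and let $x'$ collect the coordinates not selected by $V_0$. For a block, define
\[
|\B|:=\Bigl(\sigma^2+\frac\Lambda{3\beta}\sum_tZ_t^2\Bigr)^{1/2}.
\]
Its subvector $\xi_\B$ satisfies
\begin{equation}\label{eq:norms}
\|\xi_\B\|\lesssim|\B|,\qquad|k_*-v_t|\lesssim2^{-5D}|\B|,\qquad\sum_tv_t\le\sigma+2\sum_tZ_t\le2|\B|.
\end{equation}
Let $X_\ell$ be the largest $|\B|$ on level $\ell$. Put $X_{-1}:=0$, $X_{D+1}:=1$ and $X:=\max\{\|x'\|,X_0,\dots,X_{D+1}\}$.

\emph{Gradient errors.} Define $\eta\in\R^n$ by
\[
g_j(x)=\partial\nu+2\tau+\eta_j\ \text{ if $V_0$ assigns $j$ to the variable $\nu$},\qquad g_j(x)=x_j+2\tau+\eta_j\ \text{ otherwise}.
\]
Three effects contribute to $\eta$. The reactions are $\lesssim2^{-5D}X$, by \eqref{eq:norms}. Replacing keys by key forms contributes a vector of norm $\lesssim\Lambda2^{-15D}X=2^{-5D}X$ on each block. For the third, let $G(\zeta):=F_\theta(W^{-1}\zeta)-\frac12\|\zeta\|^2$. Then $\|\nabla^2G\|\le2$ and $\|\nabla G(0)\|\lesssim1$. Replacing $V_0$ by $V$ thus changes the gradient by at most $\varrho(4\|x\|+\|\nabla G(0)\|)$, and $\|x\|\lesssim n_0h_DX$. In total, the restriction of $\eta$ to any block, or to the coordinates of $x'$, has norm $\lesssim2^{-5D}X$.

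\emph{A bound on $X$.} Multiply \eqref{eq:supp} by the corresponding variables and sum. On the coordinates of $x'$, this gives $\|x'\|\le2^{-4D}X$, so $X=\max_\ell X_\ell$. On a block, it gives $\sum_{\nu\in\B}\xi_\nu\,\partial\nu\lesssim2^{-5D}X|\B|$. On the other hand, \eqref{eq:der} and Euler's identity give
\[
\sum_{\nu\in\B}\xi_\nu\,\partial\nu=\beta\sigma^2+2\sum_tS_t-a\sum_t(\beta+t)m_t+\sum_tv_t\psi_t-\kappa\sum_ty_t(k_*-v_t).
\]
The first two terms sum to at least $\beta|\B|^2$, by Lemma~\ref{lem:stage}. Also $a\le2X_{\ell+1}$, $y_t\le2X$ and $\psi_t\ge-2\beta X_{\ell-1}/R$. Using \eqref{eq:norms} and $R\ge160$, we obtain
\[
X_\ell\le4X_{\ell+1}+\tfrac1{40}X_{\ell-1}+2^{-4D}X\qquad(0\le\ell\le D).
\]
Let $Y:=\max_\ell8^{\ell-D-1}X_\ell\ge1$, so that $X\le8^{D+1}Y$. For $\ell\le D$, the last display gives $8^{\ell-D-1}X_\ell\le(\frac12+\frac15+2^{-D})Y<Y$. The maximum is therefore attained at $\ell=D+1$. Hence $Y=1$ and $X\le8^{D+1}$.

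Consequently $|\eta_j|\le\tau/2$ for all $j$. Now \eqref{eq:supp} implies $x'=0$ and (A). By Lemma~\ref{lem:sparse},
\begin{equation}\label{eq:xbound}
\|x\|_0\le s_0,\qquad\|x\|\lesssim8^Dh_D .
\end{equation}

\emph{Proof of (i).} A minimizer $x$ of $f$ over $\{x\ge0:\|x\|\le\rho\}$ satisfies \eqref{eq:supp}. By \eqref{eq:xbound}, the norm constraint is inactive for all large $\rho$. Thus $g(x)^Tx=0$, and
\[
f(0)-f(x)=-\tfrac12g(0)^Tx\le\tfrac12\|\nabla G(0)\|\,\|x\|\lesssim8^Dh_D .
\]
The bound is independent of $\rho$.

\emph{Proof of (ii).} A $(\tau/2)$-BF point satisfies \eqref{eq:supp}, so $\|x\|_0\le s_0<s$. Any coordinate can then be increased feasibly, and $g_j(x)\ge-\tau/2$ for all $j$. This gives (B). By Lemma~\ref{lem:prop}, the relevant entry of $V_0^Tx$ is at least $h_D/2$. It differs from that of $V^Tx$ by at most $\varrho\|x\|<h_D/2$.
\end{proof}

\subsection{Query bounds}
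Order the stages in the subtree of a block recursively: the subtree of child $1$, then stage $1$, the subtree of child $2$, then stage $2$, and so on. Number all stages $1,\dots,T$ in this order, so that $b^D\le T\le n_0$. The subtree of a block of level $\ell$ occupies consecutive numbers $i_0+1,\dots,i_0+T_\ell$, where $T_\ell\le2b^\ell$. For a leaf, $T_0=0$ and $i_0$ is the number of stages preceding it.

An \emph{object} is a variable or a key form, viewed through \eqref{eq:f} as a linear function of $x$. We assign a \emph{time} to each object. The exit and the key form of stage number $i$ have time $i$. All other variables of a block, including $m_0$, have time $i_0$. Then
\begin{equation}\label{eq:chain}
\parbox{0.85\linewidth}{$f(x)-\frac12\|x\|^2-2\tau\mathbf 1^Tx$ is a fixed quadratic polynomial in the objects. Its linear terms have time $0$, and the times of the two factors in any product differ by at most one.}
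\end{equation}
Indeed, the input of a nonroot block has the same time as that block's hubs, and the output $y_t$ entering stage number $i$ has time $i-1$. Every other product joins objects of equal time. The output of the root has time $T$.

\begin{theorem}[No acceleration without dense random queries]\label{thm:lower}
For every $\gamma\in(0,1)$ there is a constant $c_\gamma$ with the following property. Let $\T=L\Delta/\epsilon^2\ge c_\gamma$, $n\ge\T^6$, $c_\gamma\log^4\T\le s<n$, $C=\R^n_+$ and $w^0=0$. Consider a method that makes at most $\T^{1-\gamma}$ queries.
\begin{enumerate}
\item[(i)] If the method is deterministic, its output is not $\epsilon$-BF for some quadratic satisfying Assumption~\ref{ass}.
\item[(ii)] If the method is randomized and every query has at most $\T^{1/c_\gamma}$ nonzero entries, then for some such quadratic its output is $\epsilon$-BF with probability at most $1/3$.
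\end{enumerate}
\end{theorem}
\begin{proof}
Choose $b$ with $54/(54+\log_2b)<\gamma$, and let $D$ be the largest integer with $(2^{54}b)^D\le\T$. For sufficiently large $c_\gamma$, the integer $D$ is large and
\[
\T^{1-\gamma}+1\le T/6,\qquad s>s_0,\qquad\max\{s_0,\T^{1/c_\gamma}\}\le2^D .
\]
Here we used $s_0=O(D^4)$ for fixed $b$. Since $h_D\le(2^{50}b)^D$ and $n_0\le(2^{33}b)^D$, we also have $n\ge8n_0^2/\varrho^2$.

Put $\epsilon_0:=\tau/2$. For admissible $f$, the quadratic
\[
x\mapsto\frac{\epsilon^2}{L\epsilon_0^2}\,f\Bigl(\frac{L\epsilon_0}\epsilon x\Bigr)
\]
has Hessian norm at most $L$. By Proposition~\ref{prop:hard}(i), its initial gap is at most $(2^{54}b)^D\epsilon^2/L\le\Delta$. Its $\epsilon$-BF points correspond to the $\epsilon_0$-BF points of $f$. It therefore suffices to consider admissible $f$ and the tolerance $\epsilon_0$. We count the output as one further query.

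(i) We adapt the resisting oracle of~\cite{NY}. Pad the run to $T$ queries $x^1,\dots,x^T$. Objects of time $0$ are fixed initially. After receiving $x^i$, and before answering it, we fix the objects of time $i$ so that they vanish at $x^1,\dots,x^i$. All objects of time at least $i$ will then vanish at $x^i$. By \eqref{eq:chain}, the answer depends only on objects already fixed.

To fix a variable, let $\Pi$ be the orthogonal projector onto the span of the queries received and the columns of $V$ already chosen. Its trace is at most $2n_0$, so some coordinate vector $\mathbf e$ has $\|\Pi\mathbf e\|^2\le2n_0/n$. Take $\mathbf e$ as the column of $V_0$ and the normalization of $(I-\Pi)\mathbf e$ as the column of $V$. They differ by at most $2\sqrt{2n_0/n}$. The coordinate vectors chosen are distinct, since the columns of $V$ are orthonormal. Moreover, $\|V-V_0\|\le\sqrt8\,n_0/\sqrt n\le\varrho$.

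To fix a key form of level $\ell$, observe that its candidates vanish at the first $i_0$ queries. Their value vectors at the queries received thus span a subspace of $\R^{N_\ell}$ of dimension at most $T_\ell$. Let $\Pi$ be the projector onto it. Some coordinate vector $\mathbf e$ satisfies $\|\Pi\mathbf e\|^2\le T_\ell/N_\ell\le2^{-30D}$. Let $u^*$ be its index and put $\theta:=(I-\Pi)\mathbf e$.

The resulting $f$ is admissible and consistent with all answers. The output of the root vanishes at every query. By Proposition~\ref{prop:hard}(ii), the method fails.

(ii) Take $V=V_0$ from a uniformly random injection of the variables into the coordinates. Choose the keys independently and uniformly, and let each key form be its key. It suffices to bound the success probability for fixed random bits of the method. An output with more than $2^D$ nonzeros fails by Proposition~\ref{prop:hard}(ii), so we may assume that all queries have at most $2^D$ nonzeros.

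Say that a query \emph{touches} an object if the object is nonzero there. Put $\pi_0:=0$, and let $\pi_j$ be one plus the maximum of $\pi_{j-1}$ and the times of all objects touched by query $j$. After that query, reveal $\pi_j$ and all objects of time at most $\pi_j$; objects of time $0$ are revealed initially. By \eqref{eq:chain}, this information determines the answer.

Given the history before query $j\le T$, the only condition on the unrevealed objects is that no earlier query touched them. Each unrevealed variable is therefore uniform on at least $n-n_0-2^DT\ge n/2$ coordinates. Query $j$ touches one of them with probability at most $2^{D+1}n_0/n\le1/(2T)$. In that event $\pi_j-\pi_{j-1}-1\le T$.

Otherwise, an additional advance requires touching an unrevealed key whose candidates are revealed. For such a key, $i_0\le\pi_{j-1}<i_0+T_\ell$. Every earlier query $j'$ that touched one of its candidates had $\pi_{j'}>i_0$. Since $\pi$ is strictly increasing, there were at most $T_\ell$ such queries. The key is thus uniform among at least $N_\ell-2^DT_\ell\ge N_\ell/2$ candidates, and touching it gives an additional advance of at most $T_\ell$. Query $j$ touches at most $2^D$ candidates in total. The expected additional advance from all these keys is at most $2^D\max_\ell2T_\ell/N_\ell\le1/2$.

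Hence $\mathbb E\pi_j\le2j$. Success requires touching the output of the root, which gives $\pi_j>T$. For $j\le T/6$, Markov's inequality bounds the probability of this event by $1/3$.
\end{proof}

\begin{corollary}[A polynomial separation]\label{cor:sep}
Fix $\gamma\in(0,1)$, and consider quadratics on $C=\R^n_+$ with $w^0=0$, $n=\lceil\T^6\rceil$ and $s=\lceil c_\gamma\log^4\T\rceil$. For large $\T$, finding an $\epsilon$-BF point requires more than $\T^{1-\gamma}$ queries for deterministic methods and for randomized methods with feasible queries and success probability $2/3$. Algorithm~\ref{alg} finds one within $O(\T^{2/3}\log^{5/3}\T)$ queries with probability at least $1-1/\T$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower}, and apply Theorem~\ref{thm:upper} with $M=0$ and $\delta=1/\T$. Here $\chi=O(\log^5\T)$, and Lemma~\ref{lem:ref} converts the witness into $\epsilon$-BF.
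\end{proof}

\begin{remark}[Scope]
The hard objectives are quadratic. Theorem~\ref{thm:lower} therefore persists under any bounds on derivatives of order three or higher, and when Hessian--vector products are allowed as queries, subject to the same sparsity restriction in part~(ii). Part~(i) covers the method of~\cite{MKBK} with any deterministic trial generator based on function values and gradients.
\end{remark}

\section{Conclusion}
Over sparse symmetric sets, the exponent $2$ of the projected-gradient bound cannot be improved in general by deterministic first-order methods, even for quadratics and polylogarithmic sparsity. In that regime it cannot be improved by randomized feasible methods either. Dense random curvature updates reduce it to $5/3$ for Lipschitz Hessians and to $4/3$ for quadratics, with only logarithmic dependence on the dimension. The reference step verifies the output and preserves the original query bound on every run.

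These are worst-case statements about evaluations. The constants have not been optimized, and we make no claim about practical running time. The optimal exponent for randomized methods with dense queries remains open. Our lower bound uses nonnegativity and does not decide whether deterministic acceleration is possible for $C=\R^n$.

\end{document}
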